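\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ead}{E^{\mathrm{ad}}}
\newcommand{\Eor}{E^{\mathrm{or}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\Hamm}{Hamm}

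\title{\bf First-Passage Data Splitting for False Discovery Rate Control:
When the Split Costs Nothing in the Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data splitting explores with one part of a sample and confirms with the other. Guo, Lin and Liu proposed choosing each feature's split by optional stopping, but left open how much this can gain. We determine the optimal error exponent over all stopping rules, for finitely supported priors with one-sided alternatives and held-out scores from an exponential family with a symmetric null. It is given by the formula for the full-data Bayes rule with one change: the R\'enyi divergence is capped at the information in the held-out score. An explicit first-passage rule attains it using only the sign of the held-out sum. We then study the Rare/Weak Gaussian linear model, with a growing number of batches sharing a sparse Gram matrix and i.i.d.\ coefficients taking finitely many values of either sign. There the rule has the Hamming exponent of the Bayes oracle whenever the variance inflation factors are at most $2$, and the constant $2$ is sharp. In the block and group examples of Guo, Lin and Liu, every fixed split ratio is worse by a power of the dimension wherever recovery is possible. Confirming with a small margin preserves the exponent and controls the false discovery rate in finite samples, under arbitrary dependence between features and whether or not the prior is correct.
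\end{abstract}

\textbf{Keywords:} data splitting, mirror statistic, optimal stopping, phase diagram, R\'enyi divergence

\section{Introduction}

Suppose that each of $p$ features has an effect with unknown sign $h_j\in\{-1,0,1\}$, where $0$ means that the feature is null. A selection procedure reports decisions $d_j\in\{-1,0,1\}$. We judge it by its false discovery rate \citep{BH} and by its Hamming error,
\[
\mathrm{FDR}=\E\,\frac{\#\{j:d_j\neq0,\ d_j\neq h_j\}}{\#\{j:d_j\neq 0\}\vee1},
\qquad
\Hamm=\E\,\#\{j:d_j\neq h_j\}.
\]
A discovery with the wrong sign counts as false, so this FDR is at least the usual one. Given a correct prior and likelihood, the Hamming error is minimized by the Bayes rule computed from all the data, which we call the \emph{oracle}. The oracle has no FDR guarantee when the model is wrong. This paper asks how much of its accuracy must be given up to obtain such a guarantee by splitting the data.

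\subsection{Confirming discoveries on held-out data}

Data splitting lets the analyst use any model on the first part of the sample, because validity rests on the second part alone \citep{Cox,WR}. Mirror statistics \citep{Dai} ask little of the second part. Its estimate of a null effect must be symmetric about zero, so that the refuted guesses estimate the number of falsely confirmed ones, as in the knockoff filter \citep{BC}. \citet{KLM} introduced a power comparison of such symmetry-based methods through their Hamming exponents in the Rare/Weak model \citep{DJ}.

A held-out estimate that is symmetric under every null is usually less informative than the oracle's statistic. In regression, least squares pays a variance inflation factor that a sparse prior largely avoids. A long holdout therefore wastes information, while a short one gives unreliable signs.

\subsection{Choosing the split from the data}

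\citet{GLL} brought priors into mirror statistics and showed that this improves the Hamming exponent of the balanced split. They then proposed making each feature's split a stopping time, computed from a Snell envelope by regression Monte Carlo. Their power analysis does not cover this adaptive split. \citet{Gui} also use optimal stopping, with a common split and family-wise error control. Under separation conditions they obtain power close to that of the best \emph{fixed} split. They note that maximizing the reward of \citet{GLL} does not by itself imply optimal selection power.

Two questions remain. What is the best that any stopping rule can do? Can it match an oracle that does not split at all?

\subsection{Our contribution}

We answer both questions at the level of error exponents.

\begin{itemize}
\item \emph{Solution of the stopping problem.} Consider i.i.d.\ data, a finitely supported prior with one-sided alternatives, and a held-out score from an exponential family with a symmetric null. We give finite-sample upper and lower bounds on the best risk of a two-stage rule (Theorems~\ref{thm:upper} and \ref{thm:lower}). Their exponents match in the large-deviation and Rare/Weak regimes. The optimal rule is explicit and keeps one bit of the holdout.

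\item \emph{A sharp condition for the split to be free.} In the Rare/Weak linear model with a sparse Gram matrix common to all batches, the rule attains the oracle exponent when the variance inflation factors are at most $2$ (Theorem~\ref{thm:linear}). The signals may take finitely many values of either sign. No larger constant works.

\item \emph{A polynomial gain over fixed splits.} We find the optimal adaptive phase diagram for the two examples of \citet{GLL}, positively correlated pairs and grouped coefficients. Wherever recovery is possible, every fixed ratio loses a power of $p$ (Propositions~\ref{prop:block} and \ref{prop:group}).

\item \emph{Finite-sample FDR control at the same exponent.} The guarantee holds under arbitrary dependence between features, for scores with a known sub-Gaussian scale (Theorem~\ref{thm:fdr}). In a location model with $n$ rows and $\log\log p=o(n)$, one procedure controls the FDR for medians under every distribution, and attains the Gaussian oracle exponent under its working model. Under weak dependence, the held-out signs can also select the prior (Theorem~\ref{thm:select}).
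\end{itemize}

The mechanism is as follows. A signal is missed if exploration overlooks it or if its held-out sign is wrong. With a fixed split these two probabilities \emph{add}. With a first-passage split, the holdout is short only when exploration has been unusually slow, so the two probabilities \emph{multiply}. The simplest instance is the reflection principle: a Brownian path ends above $c>0$ exactly when it reaches $c$ and its remaining increment is positive.

Several ingredients are classical. Tilted laws and their exponents go back to \citet{Chernoff} and \citet{Hoeffding}. Sequential tests against an intermediate law appear in \citet{Lorden}. Our lower bound joins two changes of measure in time, in the spirit of the straight-line bound of \citet{SGB}. The reduction of a sparse design to small connected subgraphs follows \citet{JZZ}.

\subsection{Notation and outline}

The data consist of $n\ge2$ i.i.d.\ units $Z_1,\dots,Z_n$, which may be observations or batches. Let $\F_k$ be generated by the first $k$ units and an independent random seed. Section~\ref{sec:general} solves the stopping problem for one feature. Section~\ref{sec:power} derives the Rare/Weak exponents, and Section~\ref{sec:fdr} adds FDR control. All proofs are in the Appendix.

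\section{Optimal Splitting by First Passage}\label{sec:general}

\subsection{A general class of two-stage rules}

Fix one feature and drop its index. The working model is a finite set $\Theta$ of states. State $a$ has a sign $h_a$, a weight $\pi_a\in(0,1]$ and a law $P_a$ for one unit, with density $f_a$. The laws are mutually absolutely continuous. The risk of a decision $d$ is
\[
\Risk(d)=\sum_{a\in\Theta}\pi_aP_a(d\neq h_a).
\]
Confirmation uses a real \emph{score} $\xi_i=\xi(Z_i)$.

\begin{assumption}[Held-out score]\label{ass:score}
There is a law $\nu$, symmetric about zero, such that under $P_a$ the score has law $e^{\gamma_ax-I_a}\nu(dx)$, with $\sgn\gamma_a=h_a$.
\end{assumption}

The normalizing constant $I_a$ is the Kullback--Leibler divergence from the null law of the score to its law in state $a$.

\begin{example}[Least squares]\label{ex:ols}
There are $n$ batches $y^{(i)}=X^{(i)}\beta+\varepsilon^{(i)}$ with independent standard normal errors. Each has Gram matrix $G/n$, where $G$ is positive definite with unit diagonal. \citet{GLL} analyze the case $n=2$. The sufficient statistics are $Z_i=X^{(i)\top}y^{(i)}\sim N(G\beta/n,G/n)$. The score of feature $j$ is its least squares estimate in the batch,
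\[
\xi_i=n(G^{-1}Z_i)_j\sim N(\beta_j,n\omega_j),\qquad \omega_j=(G^{-1})_{jj}\ge1 .
\]
Here $\omega_j$ is the variance inflation factor, $\gamma=\beta_j/(n\omega_j)$ and $nI=\beta_j^2/(2\omega_j)$. The least squares estimate from a holdout is the average of its scores.
\end{example}

\begin{example}[Signs]\label{ex:sign}
The units are i.i.d.\ rows $(y_{i1},\dots,y_{ip})$, and the score of feature $j$ is $\sgn y_{ij}$. Put $h_j=\sgn\{\pr(y_{1j}>0)-\pr(y_{1j}<0)\}$, which is the sign of the median for a continuous law with a unique median. A null score is symmetric whatever the distribution. In a Gaussian working model, Assumption~\ref{ass:score} holds with $\nu$ uniform on $\{\pm1\}$.
\end{example}

\begin{definition}[Two-stage rule]\label{def:two}
A two-stage rule consists of a stopping time $\tau\in\{0,\dots,n\}$ and a decision $d$ that depends only on $\F_\tau$ and the held-out scores $\xi_{\tau+1},\dots,\xi_n$. For every outcome of the first stage, the probability that $d\neq0$ must be at most $1/2$ when the held-out scores are i.i.d.\ from $\nu$. The rule is a \emph{fixed split} if $\tau$ is deterministic.
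\end{definition}

This class contains every sign-flip mirror statistic of \citet[Example~2.1]{GLL} cut at a deterministic positive threshold, with any guess, ranking score and stopping time. It also contains rules that confirm with a test of the held-out scores at any level up to $1/2$.

\subsection{The first-passage rule}

Let $\mathcal P=\{(a,b):h_b\neq0,\ h_a\neq h_b\}$. For such a pair and $0<s<1$, define the R\'enyi divergence $D_s$ and the intermediate law $Q_s$, with density $q_s$, by
\[
D_s(a,b)=-\frac1{1-s}\log\int f_a^sf_b^{1-s},\qquad q_s\propto f_a^sf_b^{1-s}.
\]
The central quantity of the paper is
\begin{equation}\label{eq:kappa}
\kappa_n(a,b)=\inf_{0<s<1}\ \pi_a^{s}\Big[\pi_b\,e^{-n\min\{D_s(a,b),\,I_b\}}\Big]^{1-s},
\qquad \kappa_n=\max_{(a,b)\in\mathcal P}\kappa_n(a,b).
\end{equation}
Write $\kappa_n^{\mathrm{or}}(a,b)$ for the same expression without the cap $I_b$. This is Chernoff's bound for the Bayes risk of the pair.

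Fix $\kappa\in(\kappa_{n-1},1]$. For each pair, choose $s$ so that the expression in \eqref{eq:kappa}, with $n-1$ in place of $n$, is at most $\kappa$. Let
\[
W^{ab}_k=\prod_{i\le k}\frac{q_s(Z_i)}{f_a(Z_i)},\qquad
\tau_{ab}=\min\{k\ge0:W^{ab}_k\ge\pi_a/\kappa\},
\]
with $\min\emptyset=\infty$. The rule has two stages and a margin $c\ge0$.

\begin{itemize}
\item \emph{Exploration.} Stop as soon as some non-null state has crossed its boundary against all its rivals:
\[
\tau=n\wedge\min_{b:h_b\ne0}\ \max_{a:h_a\ne h_b}\tau_{ab}.
\]
If $\tau<n$, the guess $\psi$ is the sign of a minimizing $b$. Otherwise $\psi=0$.
\item \emph{Confirmation.} Let $S=\sum_{i>\tau}\xi_i$. Set $d=\psi$ if $\psi S>c$, and $d=0$ otherwise.
\end{itemize}

With $c=0$ the rule selects when the mirror statistic $\psi\sgn S$ is positive. We say that the rule \emph{errs} if $d\ne h$ or $\psi\notin\{0,h\}$. Thus a wrong guess counts even when it is not confirmed.

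\begin{theorem}[Risk of the first-passage rule]\label{thm:upper}
Suppose that Assumption~\ref{ass:score} holds and that a null state has the largest weight. Put $\bar\gamma=\max_a|\gamma_a|$. The first-passage rule is a two-stage rule, and
\[
\Risk(d)\le\sum_a\pi_aP_a(\text{the rule errs})\le 2|\mathcal P|\,e^{\bar\gamma c}\,\kappa\log(e/\kappa).
\]
\end{theorem}

Each unit spent on exploration reduces the bound on the probability of not having stopped by the factor $e^{-D_s}$. Each unit held out reduces the bound on the probability of a wrong sign by $e^{-I_b}$. Wherever the split falls, every unit contributes at least $\min\{D_s,I_b\}$.

\subsection{Optimality among all stopping rules}

For a pair $(a,b)$, let $v=\sup_{0\le s\le1}\Var_{Q_s}\{\log(f_b/f_a)\}$ and $v'=\gamma_b^2\Var_\nu(\xi)$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $(a,b)\in\mathcal P$ and suppose that $v<\infty$.
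\begin{enumerate}
\item[(a)] If Assumption~\ref{ass:score} holds and $h_a=0$, every two-stage rule satisfies
\[
\Risk(d)\ge\tfrac18\exp\big\{-I_b-\sqrt{8n(v+v')}\big\}\,\kappa_n(a,b).
\]
\item[(b)] Every decision rule satisfies $\Risk(d)\ge\frac18\exp\{-\sqrt{8nv}\}\,\kappa^{\mathrm{or}}_n(a,b)$.
\end{enumerate}
\end{theorem}

If all non-null states have the same sign, part (a) covers every pair. For a fixed model of this kind, with $v<\infty$ for all pairs, the two theorems show that the best two-stage risk is $e^{-nC+o(n)}$, where
\[
C=\min_{(a,b)\in\mathcal P}\ \sup_{0<s<1}\,(1-s)\min\{D_s(a,b),I_b\}.
\]
The magnitude of the held-out sum therefore cannot improve the exponent. A pair suffers no loss from splitting if $D_s\le I_b$ at the value of $s$ that is optimal for the oracle.

\begin{remark}
The default reward of \citet{GLL} is the posterior probability that the guess agrees with the held-out sign. In Example~\ref{ex:ols} with a nonnegative prior, the best guess is always positive, and this reward is $\E[\Phi(\beta_j\sqrt{(1-k/n)/\omega_j})\mid\F_k]$. Unless $\beta_j=0$ almost surely, it is a strict supermartingale. Its Snell envelope thus stops at the first candidate time and gives a fixed split. The gains below require a different rule.
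\end{remark}

\section{Power Analysis}\label{sec:power}

Throughout this section $p\to\infty$, $n\to\infty$ arbitrarily slowly, and $c=0$. Coefficients are measured in units of $\sqrt{2\log p}$. In Example~\ref{ex:ols}, take two coefficient vectors $u$ and $v$ in these units, with weights $p^{-w_0}$ and $p^{-w_1}$. Put $\Delta^2=(v-u)^\top G(v-u)$ and $\iota=v_j^2/\omega_j$. Then $nD_s=s\Delta^2\log p$ and $nI=\iota\log p$, so \eqref{eq:kappa} equals $p^{-e(w_0,w_1,\Delta^2,\iota)}$, where
\begin{equation}\label{eq:e}
e(w_0,w_1,\Delta^2,\iota)=\max_{0\le s\le1}\Big\{sw_0+(1-s)\big[w_1+\min(s\Delta^2,\iota)\big]\Big\}.
\end{equation}
This function is nondecreasing in each argument. The oracle corresponds to $\iota=\infty$.

\subsection{The price of splitting for two states}

\begin{proposition}\label{prop:price}
Consider two states as above, with $u_j=0\neq v_j$ and $0\le w_0\le w_1$. Hold $w_0$, $w_1$, $\Delta^2$ and $\omega=\Delta^2/\iota>1$ fixed. For a target exponent $E>w_1$, put $A=\sqrt{E-w_0}$ and $B=\sqrt{E-w_1}$. A risk of at most $p^{-E+o(1)}$ is attainable
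\begin{align*}
&\text{by the oracle if and only if} && \Delta^2\ge(A+B)^2,\\
&\text{by a two-stage rule if and only if} && \Delta^2\ge(A+B)^2+\frac{\{(\omega-1)B-A\}_+^2}{\omega-1},\\
&\text{by a fixed split only if} && \Delta^2\ge(A+B)^2+(\omega-1)B^2.
\end{align*}
If $E^\star=e(w_0,w_1,\Delta^2,\iota)>w_1$, there is an $\eta>0$ such that, for large $p$, every fixed split has risk at least $p^{-E^\star+\eta}$.
\end{proposition}

Since $B\le A$, the adaptive price vanishes when $\omega\le2$. The price of a fixed split is always positive. For example, if $\omega=2$ and $w_0=w_1$, the best fixed split needs at least $25\%$ more data than the oracle, and the first-passage rule needs no more to leading order.

\subsection{Independent prior and sparse design}

Fix a finite set $\mathcal B\subset\R\setminus\{0\}$ and numbers $\vartheta(x)\in(0,1)$ for $x\in\mathcal B$. Let the $\beta_j$ be i.i.d.\ with
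\begin{equation}\label{eq:prior}
\pr\big(\beta_j=x\sqrt{2\log p}\big)=p^{-\vartheta(x)}\quad(x\in\mathcal B),\qquad \beta_j=0\ \text{otherwise}.
\end{equation}
The \emph{one-level prior} of \citet{GLL} has $\mathcal B=\{\sqrt r\}$ and $\vartheta(\sqrt r)=\vartheta$. Put $\vartheta(0)=0$ and $w(u)=\sum_l\vartheta(u_l)$. Define
\begin{equation}\label{eq:Ej}
\Ead_j=\min_{u,v}\ e\big(w(u),w(v),(v-u)^\top G(v-u),\,v_j^2/\omega_j\big),
\end{equation}
where the minimum is over $u,v\in(\mathcal B\cup\{0\})^p$ with $v_j\ne0$ and $\sgn u_j\ne\sgn v_j$. Define $\Eor_j$ in the same way with last argument $\infty$.

\begin{theorem}[Optimal and oracle exponents]\label{thm:linear}
Consider Example~\ref{ex:ols} with the prior \eqref{eq:prior}. Suppose that the largest number of nonzero entries in a row of $G$ is $p^{o(1)}$. The following hold uniformly in $j$.
\begin{enumerate}
\item[(a)] The oracle has $\pr(d_j\ne h_j)=p^{-\Eor_j+o(1)}$.
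\item[(b)] There is a first-passage rule with $p^{o(1)}$ states that errs with probability at most $p^{-\Ead_j+o(1)}$.
\item[(c)] If $\mathcal B\subset(0,\infty)$, every two-stage rule has $\pr(d_j\ne h_j)\ge p^{-\Ead_j-o(1)}$.
\item[(d)] If $\omega_j\le2$, then $\Ead_j=\Eor_j$.
\end{enumerate}
In particular, if $\max_j\omega_j\le2$, the Hamming error of first-passage splitting is at most $p^{o(1)}$ times that of the oracle.
\end{theorem}

\begin{proposition}[The constant $2$ is sharp]\label{prop:sharp}
Let $\omega>2$, and take the one-level prior with $r>\omega\vartheta/(\omega-2)$. There is a block-diagonal $G$ with fixed block size such that $\omega_j=\omega$ and $\Ead_j<\Eor_j$ for every $j$.
\end{proposition}

For a particular design, the split can be free beyond $\omega_j=2$.

\begin{proposition}[Correlated pairs]\label{prop:block}
Let $G$ consist of $2\times2$ diagonal blocks with correlation $\rho\in(0,1)$. Take the one-level prior with $r>\vartheta$. The smallest Hamming error of two-stage rules is $p^{1-\Ead+o(1)}$, where
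\[
\Ead=\vartheta+\min\Big\{g,\ \frac{(1-\rho)r}2\Big\},\qquad
g=\begin{cases}(r-\vartheta)^2/(4r),&\vartheta\ge(2\rho^2-1)r,\\[2pt]
(1-\rho^2)(\rho^2r-\vartheta),&\vartheta<(2\rho^2-1)r.\end{cases}
\]
The oracle exponent uses the first value of $g$ in both cases. The two exponents agree for all such $(\vartheta,r)$ if and only if $(1-\rho)(1+\rho)^2\ge1/2$, which holds for $\rho\le0.854$. For every $\rho\in(0,1)$ and $r>\vartheta$, all fixed splits are worse than the first-passage rule by a positive power of $p$.
\end{proposition}

For instance, let $\rho=0.7$ and $\vartheta=0.5$. By Proposition~3.2 of \citet{GLL}, the sign-sum statistic recovers the support exactly for $r>5.72$, and their Bayes-optimal statistic does so for $r>3.86$. The first-passage rule does so for $r>10/3$, which is the oracle boundary.

\subsection{Grouped prior}

\begin{proposition}\label{prop:group}
Let $G=I$. Divide the features into groups of fixed size $m\ge2$. The features in a group share one coefficient, drawn independently from the one-level prior with $mr>\vartheta$. The smallest Hamming error of two-stage rules is $p^{1-e(0,\vartheta,mr,r)+o(1)}$, and all fixed splits are worse by a positive power of $p$. For $m=2$,
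\[
e(0,\vartheta,2r,r)=\vartheta+\frac{(2r-\vartheta)^2}{8r},
\]
which is the oracle exponent.
\end{proposition}

For $m=2$, the balanced split of \citet[Proposition~3.3]{GLL} has effective signal strength $3r/2$. First passage recovers the full $2r$.

\subsection{Confirmation by signs}

The same threshold of $2$ applies when information is given up for robustness to the noise distribution.

\begin{proposition}\label{prop:sign}
In Example~\ref{ex:sign}, let $y_{ij}=\beta_j/\sqrt n+\varepsilon_{ij}$ with independent standard normal errors and the prior \eqref{eq:prior}. There are first-passage rules, confirming by a majority vote of the held-out signs, whose expected number of errors is at most $p^{o(1)}$ times the Hamming error of the oracle.
\end{proposition}

The sign test has Pitman efficiency $2/\pi$ in this model. Used for confirmation after a first passage, it loses nothing in the exponent, whatever the relative growth of $p$ and $n$.

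\section{FDR Control with Feature-wise Splits}\label{sec:fdr}

Marginal symmetry alone does not guarantee FDR control under dependence \citep{Zhang}. Feature-wise stopping adds a difficulty, since one feature may explore data that another has held out. We give two finite-sample guarantees. In both, the true distribution is fixed and need not belong to the working model. Each feature has a stopping time $\tau_j$ and an $\F_{\tau_j}$-measurable guess $\psi_j$, which is zero exactly when $\tau_j=n$. Its held-out sum is $S_j$.

\subsection{Arbitrary dependence}

Suppose that $h_j$ is the sign of the mean score of feature $j$, and that the centered score is sub-Gaussian with known variance proxy $\sigma_j^2$. This holds with $\sigma_j^2=n\omega_j$ in Example~\ref{ex:ols}, for every $\beta$. It holds with $\sigma_j^2=1$ in Example~\ref{ex:sign}, for every distribution of the rows.

\begin{algorithm}[ht]
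\caption{Adaptive splitting with a margin}\label{alg:margin}
\begin{algorithmic}[1]
\State Set $\alpha=q/\{2\log(ep)\}$ and $c_j=\sigma_j\sqrt{2n\log(1/\alpha)}$.
\State Run the exploration stage for each feature, and let $N=\#\{j:\tau_j<n\}$.
\State Confirm feature $j$ if $\psi_jS_j>c_j$.
\State If at least $N/2$ features are confirmed, report them with their guessed signs. Otherwise report nothing.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fdr}
Fix $q\in(0,1)$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:margin} has $\mathrm{FDR}\le q$ for all $n$ and $p$, all stopping rules and any dependence between features.
\item[(b)] Use the first-passage rules of Section~\ref{sec:power}. In the setting of Theorem~\ref{thm:linear}, the algorithm has $\Hamm\le\sum_jp^{-\Ead_j+o(1)}$, which is within a factor $p^{o(1)}$ of the oracle if $\max_j\omega_j\le2$. In the setting of Proposition~\ref{prop:sign}, it is within a factor $p^{o(1)}$ of the oracle if $\log\log p=o(n)$.
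\end{enumerate}
\end{theorem}

The logarithm in $\alpha$ comes from a harmonic sum, as in \citet{BY}. Here the sum runs over the order in which the features stop.

\subsection{Unknown prior}

Under weak dependence, the mirror counts can choose among working priors. Take $K$ candidate families of stopping rules and guesses. For candidate $k$, let $R_k$ count the features with $\psi_jS_j>0$, and let $F_k$ count those with $\psi_jS_j<0$. Let $\Hamm_k$ be the Hamming error of reporting the former. We consider two settings:
\begin{enumerate}
\item[(i)] Example~\ref{ex:ols} with arbitrary rules, and $\lambda=1/\lambda_{\min}(G)$;
\item[(ii)] Example~\ref{ex:sign} with independent columns, each rule using only its own column, and $\lambda=1$.
\end{enumerate}
Fix $\epsilon\in(0,1]$ and put $\Gamma=14\lambda\epsilon^{-2}\log(eK)$. Call $k$ \emph{eligible} if
\[
(1+\epsilon)^2F_k+\Gamma\le qR_k .
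\]
Report the eligible candidate with the largest $R_k-4F_k$. If there is none, or if this value is negative, report nothing.

\begin{theorem}\label{thm:select}
In settings (i) and (ii), this procedure satisfies
\[
\mathrm{FDR}\le q,\qquad \Hamm\le\frac5q\min_k\Hamm_k+\frac{2\Gamma}q .
\]
\end{theorem}

The proof uses an exponential supermartingale, as do the bounds of \citet{KR}. Ours evolves along the sample instead of along a ranked list.

\begin{corollary}\label{cor:adapt}
In Theorem~\ref{thm:linear}, take the one-level prior, with $(\vartheta,r)$ known only to lie in a compact rectangle in $(0,1)\times(0,\infty)$. Suppose that $\lambda_{\min}(G)\ge p^{-o(1)}$. There is a procedure that does not use $(\vartheta,r)$, has $\mathrm{FDR}\le q$ for every $\beta$, and has $\Hamm\le p^{o(1)}\big(1+\sum_jp^{-\Ead_j}\big)$ under the prior.
\end{corollary}

\section{Discussion}

Adaptive splitting can do more than find the best fixed ratio. In the models studied here, it removes the whole cost of splitting from the Hamming exponent when the held-out score carries at least half of the information about an isolated signal. For one-sided priors, formula \eqref{eq:kappa} also gives the exact cost when this condition fails.

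The results have limits. They concern exponents, so they do not compare methods when signals are dense and of constant strength, and we report no simulations. The priors have finite support, and the regression batches have equal, invertible Gram matrices. For two-sided priors with $\omega_j>2$, we prove an upper bound but not a matching lower bound. Finally, the lower bounds for splitting apply to Definition~\ref{def:two}. They do not cover methods that rank with held-out nuisance statistics, such as the Model-y construction of \citet{GLL}, or methods that report a feature without confirming it individually. The oracle, by contrast, is optimal among all procedures.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{Proof for Theorem~\ref{thm:upper}}

Since $\nu$ is symmetric and $c\ge0$, the rule satisfies Definition~\ref{def:two}. We use Ville's inequality: a nonnegative martingale started at $1$ ever reaches $x>0$ with probability at most $1/x$.

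\emph{Wrong guesses.} In state $a$, the event $\psi\notin\{0,h_a\}$ requires $\tau_{ab}<\infty$ for some $b$ with $(a,b)\in\mathcal P$. Each $W^{ab}$ is a $P_a$-martingale, so $P_a(\tau_{ab}<\infty)\le\kappa/\pi_a$. Wrong guesses therefore contribute at most $|\mathcal P|\kappa$.

\emph{Misses.} Any other error occurs in a non-null state $b$, with either $\tau=n$, or $\psi=h_b$ and $h_bS\le c$. Assumption~\ref{ass:score} gives $\E_be^{-\gamma_b\xi}=e^{-I_b}$. Given $\F_\tau$ the held-out units are i.i.d., so by Markov's inequality such an error has probability at most $e^{\bar\gamma c}\,\E_be^{-(n-\tau)I_b}$. Because $\tau\le\max_a(\tau_{ab}\wedge n)$, it suffices to show for each pair, with $\sigma=\tau_{ab}\wedge n$, that
\begin{equation}\label{eq:miss}
\pi_b\,\E_be^{-(n-\sigma)I_b}\le\kappa\log(e/\kappa).
\end{equation}

If $\pi_a\le\kappa$, then $\sigma=0$. Let $a^\star$ be a null state of largest weight. Since $\pi_{a^\star}\ge\pi_b$, we have $\kappa>\kappa_{n-1}(a^\star,b)\ge\pi_be^{-(n-1)I_b}$, and \eqref{eq:miss} follows.

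If $\pi_a>\kappa$, then $\sigma\ge1$ and $W^{ab}_{\sigma-1}<\pi_a/\kappa$. The definitions of $q_s$ and $D_s$ give
\[
U_k:=\prod_{i\le k}\frac{q_s(Z_i)}{f_b(Z_i)}=(W_k^{ab})^{-s/(1-s)}e^{kD_s},
\]
and $U$ is a $P_b$-martingale. Put $J=\min\{D_s,I_b\}$. Then
\[
\pi_be^{-(n-\sigma)I_b}\le\pi_be^{-(n-1)J}e^{(\sigma-1)D_s}
\le\pi_be^{-(n-1)J}\Big(\frac{\pi_a}{\kappa}\Big)^{s/(1-s)}U_{\sigma-1}\le\kappa\max_kU_k ,
\]
where the last step is the choice of $s$. The left side is also at most $1$. Its expectation is therefore at most $\int_0^1\min(1,\kappa/x)\,dx=\kappa\log(e/\kappa)$. \qed

\subsection{Proof for Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:change}
Suppose that $\log(dQ/dP)$ has mean $\mu$ and variance at most $V$ under $Q$. If $Q(\mathcal A)\ge1/4$, then $P(\mathcal A)\ge\frac18e^{-\mu-\sqrt{8V}}$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, the part of $\mathcal A$ on which $\log(dQ/dP)\le\mu+\sqrt{8V}$ has $Q$-probability at least $1/8$. Integrate $dP/dQ$ over that part.
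\end{proof}

\emph{Step 1: two spliced laws.} Define $\widetilde P$ by $d\widetilde P/dP_b=e^{-\gamma_b\xi+I_b}$. Under $\widetilde P$ the score has law $\nu$, and $\log(d\widetilde P/dP_b)$ has mean $I_b$ and variance $v'$. For $s\in[0,1]$ and $0\le m\le n$, let
\[
\mathbb Q_a=Q_s^{\otimes m}\otimes P_a^{\otimes(n-m)},\qquad
\mathbb Q_b=Q_s^{\otimes m}\otimes\widetilde P^{\otimes(n-m)}.
\]
The event $\{d\ne0,\tau\le m\}$ depends only on $\F_m$ and $\xi_{m+1},\dots,\xi_n$. Since $h_a=0$, it has the same probability under both laws. On $\{\tau=k\}$ with $k>m$, the held-out scores are i.i.d.\ from $\nu$ under $\mathbb Q_b$, independently of $\F_k$. Definition~\ref{def:two} then gives $\mathbb Q_b(d\ne0,\tau>m)\le1/2$. Hence
\begin{equation}\label{eq:half}
\mathbb Q_a(d\ne0)+\mathbb Q_b(d=0)\ge\tfrac12 .
\end{equation}
Take $m=\lfloor tn\rfloor$ with $t\in[0,1]$, and put
\[
x=-\log\pi_a+tn\KL(Q_s\|P_a),\qquad
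y=-\log\pi_b+tn\KL(Q_s\|P_b)+(1-t)nI_b .
\]
Up to additive constants, $\log(q_s/f_a)$ and $\log(q_s/f_b)$ are $1-s$ and $-s$ times $\log(f_b/f_a)$. Their variances under $Q_s$ are thus at most $v$. One of the terms in \eqref{eq:half} is at least $1/4$, so Lemma~\ref{lem:change} yields
\begin{equation}\label{eq:xy}
\Risk(d)\ge\tfrac18\exp\big\{-\max(x,y)-I_b-\sqrt{8n(v+v')}\big\}.
\end{equation}
The extra $I_b$ accounts for rounding $tn$ down.

\emph{Step 2: the choice of $s$ and $t$.} Let $C(s)=-\log\int f_a^sf_b^{1-s}$. It is concave and differentiable on $[0,1]$, with
\[
C(s)=s\KL(Q_s\|P_a)+(1-s)\KL(Q_s\|P_b),\qquad C'(s)=\KL(Q_s\|P_a)-\KL(Q_s\|P_b).
\]
The function
\[
\phi_t(s)=-s\log\pi_a-(1-s)\log\pi_b+tnC(s)+(1-t)(1-s)nI_b
\]
is continuous, concave in $s$ and affine in $t$. Moreover, $\max_s\min_t\phi_t(s)=-\log\kappa_n(a,b)$. By the minimax theorem, some $t$ has $\max_s\phi_t(s)=-\log\kappa_n(a,b)$. Fix this $t$ and a maximizing $s$. The formulas for $C$ and $C'$ give
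\[
\phi_t(s)=sx+(1-s)y,\qquad \phi_t'(s)=x-y .
\]
If $0<s<1$, then $x=y$. If $s=0$, then $x\le y$, and if $s=1$, then $y\le x$. In every case $\max(x,y)=\phi_t(s)$. Substituting in \eqref{eq:xy} proves (a).

For (b), take $t=1$ and a maximizer $s$ of $\phi_1$. As before, $\max(x,y)=-\log\kappa_n^{\mathrm{or}}(a,b)$. Under $Q_s^{\otimes n}$, one of the events $\{d\ne h_a\}$ and $\{d\ne h_b\}$ has probability at least $1/2$. Apply Lemma~\ref{lem:change}. \qed

\subsection{Proof for Proposition~\ref{prop:price}}

For $E>\max(w_0,w_1)$, rearranging \eqref{eq:e} gives
\begin{equation}\label{eq:crit}
e(w_0,w_1,\Delta^2,\iota)\ge E\iff
\min(s\Delta^2,\iota)\ge\frac{s}{1-s}A^2+B^2\ \text{ for some }s\in(0,1).
\end{equation}
For $\iota=\infty$ this says that $\Delta^2\ge\min_s\{A^2/(1-s)+B^2/s\}=(A+B)^2$, with the minimum at $s=B/(A+B)$. For $\iota=\Delta^2/\omega$, values $s>1/\omega$ do not help, so the minimum is over $s\le1/\omega$. This constraint binds when $(\omega-1)B>A$, and the minimum is then
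\[
\frac{\omega A^2}{\omega-1}+\omega B^2=(A+B)^2+\frac{\{(\omega-1)B-A\}^2}{\omega-1}.
\]
In Theorem~\ref{thm:lower}, the square-root terms are $O(\sqrt{\log p})$ and $I_b=O(n^{-1}\log p)$. Together with Theorem~\ref{thm:upper} and Chernoff's bound, this proves the first two claims.

Now fix a split $\tau=tn$. The variables $(Z_1,\dots,Z_\tau,\xi_{\tau+1},\dots,\xi_n)$ form a Gaussian shift experiment in which $\Delta^2$ is replaced by $\Delta_t^2=t\Delta^2+(1-t)\iota$. Apply Theorem~\ref{thm:lower}(b) to this experiment, viewed as a single unit; that part does not need $n\ge2$. Also, $d=0$ has probability at least $1/2$ under $P_b^{\otimes\tau}\otimes\widetilde P^{\otimes(n-\tau)}$, to which Lemma~\ref{lem:change} applies. Uniformly over fixed splits, the risk is therefore at least $p^{-E^{\mathrm{fix}}-o(1)}$, where
\[
E^{\mathrm{fix}}=\max_{0\le t\le1}\min\big\{e(w_0,w_1,\Delta_t^2,\infty),\ w_1+(1-t)\iota\big\}.
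\]
If $E^{\mathrm{fix}}\ge E$, some $t$ has $\Delta_t^2\ge(A+B)^2$ and $(1-t)\iota\ge B^2$. The identity $\Delta^2=\Delta_t^2+(\omega-1)(1-t)\iota$ gives the third claim.

At $E=E^\star$, the two-stage condition holds with equality, by continuity in $E$. The fixed-split condition is strictly stronger because $A,B>0$. Hence $E^{\mathrm{fix}}<E^\star$. \qed

\subsection{Proof for Theorem~\ref{thm:linear}}

Let $\vartheta_0=\min_{x\in\mathcal B}\vartheta(x)$, $\bar E=\max_{x\in\mathcal B}\{\vartheta(x)+x^2\}$ and $k=\lceil\bar E/\vartheta_0\rceil$. Write $\mathbf e_j$ for the $j$th coordinate vector. The value of any pair is at least $\max\{w(u),w(v)\}\ge\vartheta_0$, and that of $(0,x\mathbf e_j)$ is at most $\bar E$. Thus $\vartheta_0\le\Ead_j\le\Eor_j\le\bar E$. In a pair minimizing either exponent, $u$ and $v$ each have at most $k$ nonzero entries.

\emph{Lower bounds.} Take a minimizing pair and condition on the coefficients outside the union of its supports. The remaining coefficients agree with $u$ and with $v$ with probabilities $(1-o(1))p^{-w(u)}$ and $(1-o(1))p^{-w(v)}$. The entries of $G$ are bounded by $1$, so $\Delta^2$ is bounded by a constant. The prefactors in Theorem~\ref{thm:lower} are therefore $p^{-o(1)}$, uniformly in $j$ and in the conditioning. Part (b) of that theorem gives the lower bound in (a). If $\mathcal B\subset(0,\infty)$, then $u_j=0$, and its part (a) gives (c).

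\emph{A local model.} Join two features when their entry of $G$ is nonzero. Let $\mathcal N$ and $\mathcal N^+$ be the balls about $j$ of radii $2k$ and $2k+1$. Both have $p^{o(1)}$ elements. The law of the local unit $((Z_i)_{\mathcal N},\xi_i)$ depends only on $\beta_{\mathcal N^+}$. These laws are mutually absolutely continuous and satisfy Assumption~\ref{ass:score}.

Let $\Theta$ consist of the configurations on $\mathcal N^+$ with at most $k$ nonzero entries. Give $u$ the weight $p^{-w(u)}$, which bounds its prior probability. Then $|\Theta|=p^{o(1)}$, and the zero configuration has the largest weight. For large $p$, the configurations outside $\Theta$ have total probability at most
\[
\big(|\mathcal N^+|\,|\mathcal B|\,p^{-\vartheta_0}\big)^{k+1}\le p^{-\bar E}.
\]

Take a pair $(u,v)\in\mathcal P$. Let $T$ be the connected component of $j$ in the support of $v-u$. Since $|T|\le2k$, we have $T\subset\mathcal N$. Let $u'$ and $v'$ agree with $u$ and $v$ on $T$ and vanish elsewhere, and put $\delta=v'-u'$. No edge joins $T$ to the rest of the support, so $\delta^\top G(v-u)=\delta^\top G\delta$. The Gaussian statistic $\delta^\top Z_i$ is a function of the local unit, with variance $\delta^\top G\delta/n$. The data processing inequality for R\'enyi divergence gives
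\[
nD_s(u,v)\ge s\,\delta^\top G\delta\,\log p .
\]
The pair $(u',v')$ is allowed in \eqref{eq:Ej}, with $w(u')\le w(u)$ and $w(v')\le w(v)$. Consequently,
\[
\kappa_{n-1}\le p^{-(1-1/n)\Ead_j},\qquad \kappa_n^{\mathrm{or}}(u,v)\le p^{-\Eor_j}.
\]

\emph{Upper bounds.} Theorem~\ref{thm:upper} with $\kappa=2p^{-(1-1/n)\Ead_j}$ proves (b). For (a), report the sign of the state in $\Theta$ with the largest weighted likelihood. Its risk on $\Theta$ is at most
\[
\sum_{(u,v)\in\mathcal P}\int\min(\pi_uf_u^{\otimes n},\pi_vf_v^{\otimes n})\le\sum_{(u,v)\in\mathcal P}\kappa_n^{\mathrm{or}}(u,v)\le p^{-\Eor_j+o(1)}.
\]
The oracle does at least as well.

\emph{Part (d).} Put $E=\Eor_j$, take any pair in \eqref{eq:Ej}, and let $x=v_j$. We show that its capped value is at least $E$. This is immediate if $\max\{w(u),w(v)\}\ge E$. Otherwise let $A=\sqrt{E-w(u)}$ and $B=\sqrt{E-w(v)}$. The uncapped value is at least $E$, so $\Delta\ge A+B$ by \eqref{eq:crit}.

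The same argument applies to the pair $(0,x\mathbf e_j)$, since $\vartheta(x)\le w(v)<E$. It gives $|x|\ge A'+B'$, where $A'=\sqrt E\ge A$ and $B'=\sqrt{E-\vartheta(x)}\ge B$. As $B'\le A'$,
\[
B(A+B)\le B'(A'+B')\le\tfrac12(A'+B')^2\le\tfrac12x^2\le x^2/\omega_j .
\]
Take $s=B/(A+B)$ in \eqref{eq:crit}. The required lower bound there equals $B(A+B)$, which is at most both $s\Delta^2$ and $x^2/\omega_j$. \qed

\subsection{Proof for Proposition~\ref{prop:sharp}}

Let $k$ be as in the previous proof; it does not depend on $G$. Take blocks of size $m=4k+1$, with off-diagonal entries $-\varrho$ for some $0\le\varrho<1/(m-1)$. Then
\[
\omega_j=\frac{1-(m-2)\varrho}{(1+\varrho)\{1-(m-1)\varrho\}}
\]
varies continuously from $1$ to $\infty$, so we can choose $\varrho$ with $\omega_j=\omega$.

For a minimizing pair, $v-u$ has $l$ nonzero entries equal to $\pm\sqrt r$, with $1\le l\le2k$. Hence $\Delta^2\ge rl\{1-\varrho(l-1)\}\ge r$. By monotonicity of $e$, the pair $(0,\sqrt r\mathbf e_j)$ minimizes both exponents. Its uncapped objective $(1-s)(\vartheta+sr)$ has the unique maximizer $s^\star=(r-\vartheta)/(2r)$. The cap $r/\omega$ lowers the maximum exactly when $s^\star>1/\omega$, which is the assumed condition on $r$. \qed

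\subsection{Proof for Propositions~\ref{prop:block} and \ref{prop:group}}

For Proposition~\ref{prop:block}, monotonicity of $e$ leaves two pairs in the block of $j$. List coordinate $j$ first.

The pair $u=(0,0)$, $v=(\sqrt r,0)$ has value $e(0,\vartheta,r,(1-\rho^2)r)$. The maximum is at $s=\min\{(r-\vartheta)/(2r),\,1-\rho^2\}$ and equals $\vartheta+g$.

The pair $u=(0,\sqrt r)$, $v=(\sqrt r,0)$ has value $e(\vartheta,\vartheta,2(1-\rho)r,(1-\rho^2)r)$. The cap is inactive at $s=1/2$, so the value is $\vartheta+(1-\rho)r/2$. Theorem~\ref{thm:linear} now gives both exponents.

They differ exactly when $\vartheta<(2\rho^2-1)r$ and $g<(1-\rho)r/2$. If $\rho^2\le1/2$, the first inequality never holds, and $(1-\rho)(1+\rho)^2\ge1/2$. If $\rho^2>1/2$, the infimum of $g/r$ under the first inequality is $(1-\rho^2)^2$. The exponents then always agree if and only if $(1-\rho^2)^2\ge(1-\rho)/2$, which is the stated condition.

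Both pairs have value larger than $\vartheta$. Their ratios $\Delta^2/\iota$ are $1/(1-\rho^2)$ and $2/(1+\rho)$, and both exceed $1$. Condition on the other blocks and apply the last claim of Proposition~\ref{prop:price} to the minimizing pair. This proves the claim about fixed splits.

For Proposition~\ref{prop:group}, the group of $j$ has two states, with $w_0=0$, $w_1=\vartheta$, $\Delta^2=mr$ and $\iota=r$. Apply Theorem~\ref{thm:upper} to the data of this group. For the lower bounds, condition on the other groups and apply Theorem~\ref{thm:lower} and Proposition~\ref{prop:price}; the value exceeds $\vartheta$ because $mr>\vartheta$. The oracle's maximizer is $s=(mr-\vartheta)/(2mr)<1/2$, so the cap is inactive when $m=2$. \qed

\subsection{Proof for Proposition~\ref{prop:sign}}

The oracle is that of Example~\ref{ex:ols} with $G=I$. Use the states $\mathcal B\cup\{0\}$ for column $j$, with weights $p^{-\vartheta(x)}$. In state $x$ the mean is $\mu=x\sqrt{2\log p/n}$, and
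\[
I_x=-\tfrac12\log\big[1-\{2\Phi(\mu)-1\}^2\big].
\]
The square $[-|\mu|,|\mu|]^2$ contains the disc of radius $|\mu|$. Comparing their standard Gaussian measures gives $\{2\Phi(\mu)-1\}^2\ge1-e^{-\mu^2/2}$. Thus $nI_x\ge n\mu^2/4=\frac12x^2\log p$. The cap is at least as large as for $\omega_j=2$. The argument for Theorem~\ref{thm:linear}(d) gives $\kappa_{n-1}\le p^{-(1-1/n)\Eor_j}$, and Theorem~\ref{thm:upper} completes the proof. \qed

\subsection{Proof for Theorem~\ref{thm:fdr}}

(a) Let $N_j=\#\{l:\tau_l\le\tau_j\}$. It is $\F_{\tau_j}$-measurable, and $N_j\le N$ when $\tau_j<n$. Ordering the features by their stopping times shows that $\sum_{j:\tau_j<n}1/N_j\le\log(ep)$.

If $\psi_j\notin\{0,h_j\}$, then given $\F_{\tau_j}$, the variable $\psi_jS_j$ has nonpositive mean and variance proxy at most $n\sigma_j^2$. It exceeds $c_j$ with conditional probability at most $\alpha$. A nonempty report has at least $N/2$ features. Hence
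\[
\mathrm{FDR}\le2\,\E\sum_{j:\tau_j<n}\frac{\one\{\psi_j\ne h_j,\ \psi_jS_j>c_j\}}{N_j}
\le2\alpha\,\E\sum_{j:\tau_j<n}\frac1{N_j}\le q .
\]

(b) Let $H$ count the features whose rule errs, and let $R$ count the confirmed features. If $R\ge N/2$, the Hamming loss is at most $H$. Otherwise the loss is the number of non-null features, which is at most $R+H$. Every unconfirmed guess is an error, so in this case $R<N-R\le H$. Thus $\Hamm\le2\,\E H$.

It remains to show that the factor $e^{\bar\gamma c_j}$ in Theorem~\ref{thm:upper} is $p^{o(1)}$. In Example~\ref{ex:ols}, $\bar\gamma c_j=O(\sqrt{\log p\,\log\log p})$, since $\omega_j\ge1$. In Example~\ref{ex:sign}, data processing gives $I_x=\log\cosh\gamma_x\le\mu^2/2$. Since $\log\cosh\gamma\ge\min(\gamma^2,|\gamma|)/3$, we have $|\gamma_x|=O(|\mu|+\mu^2)$. Therefore
\[
\bar\gamma c_j=O\Big(\big(\sqrt{\log p}+n^{-1/2}\log p\big)\sqrt{\log\log p}\Big),
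\]
which is $o(\log p)$ when $\log\log p=o(n)$. \qed

\subsection{Proof for Theorem~\ref{thm:select}}

Let $V_k$ count the wrong guesses of candidate $k$ with $\psi_jS_j>0$. Put $b=7\lambda/\epsilon$.

\begin{lemma}\label{lem:mgf}
For each $k$, $\E\exp[\{V_k-(1+\epsilon)F_k\}/b]\le1$.
\end{lemma}

\begin{proof}
In setting (ii), let $Y_j$ equal $1$ for a confirmed wrong guess, $-(1+\epsilon)$ for a refuted wrong guess, and $0$ otherwise. Write $\zeta_j=\pr(Y_j<0)$. For a wrong guess, each held-out $\psi_j\xi_i$ is at least as likely to be $-1$ as $1$, so $\pr(Y_j=1)\le\zeta_j$. Hence $\E Y_j\le-\epsilon\zeta_j$ and $\E Y_j^2\le5\zeta_j$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\E e^{Y_j/b}\le1$. The $Y_j$ are independent and $V_k-(1+\epsilon)F_k\le\sum_jY_j$.

In setting (i), realize the $Z_i$ as increments of a Brownian motion $Z(t)$ on $[0,1]$ with drift $G\beta$ and covariance $G$. The processes
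\[
B_j(t)=\{(G^{-1}Z(t))_j-t\beta_j\}/\sqrt{\omega_j}
\]
are standard Brownian motions. Their correlation matrix has norm at most $\lambda$, because $\omega_j\ge1$. Put $t_j=\tau_j/n$. Define $M_j(t)=0$ for $t<t_j$, and for $t_j\le t<1$ let
\[
M_j(t)=\psi_j\one\{\psi_j\ne h_j\}\Big[2\Phi\Big(\frac{B_j(t)-B_j(t_j)}{\sqrt{1-t}}\Big)-1\Big].
\]
This is a continuous martingale with $|M_j|\le1$ and $dM_j=H_j\,dB_j$ for a predictable $H_j$. Its limit $M_j(1)$ lies in $\{-1,0,1\}$. A wrong guess has $\psi_j\beta_j\le0$. So a confirmed wrong guess has $M_j(1)=1$, and $M_j(1)=-1$ implies that the guess is refuted.

Let $a=\epsilon/(2+\epsilon)$ and $Y=\sum_j(M_j-aM_j^2)$. Then $Y(0)=0$ and
\[
Y(1)\ge(1-a)V_k-(1+a)F_k=(1-a)\{V_k-(1+\epsilon)F_k\}.
\]
By It\^o's formula, the drift of $e^{\theta Y}$ is at most
\[
e^{\theta Y}\big\{-\theta a+\tfrac12\theta^2\lambda(1+2a)^2\big\}\sum_jH_j^2 .
\]
This is nonpositive for $0\le\theta\le2\epsilon(2+\epsilon)/\{\lambda(2+3\epsilon)^2\}$. As $\epsilon\le1$, that range contains $\theta=1/\{b(1-a)\}=\epsilon(2+\epsilon)/(14\lambda)$. For this value, $e^{\theta Y}$ is a nonnegative local supermartingale on $[0,1)$. Fatou's lemma completes the proof.
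\end{proof}

Let $X=\max_k\{V_k-(1+\epsilon)F_k\}_+$. The lemma gives $\pr(X>x)\le Ke^{-x/b}$, so $\E X\le b\log(eK)=\epsilon\Gamma/2$. Every eligible candidate satisfies
\[
\frac{V_k}{R_k}\le q\,\frac{(1+\epsilon)F_k+X}{(1+\epsilon)^2F_k+\Gamma}\le q\Big(\frac1{1+\epsilon}+\frac X\Gamma\Big).
\]
Since $1/(1+\epsilon)+\epsilon/2\le1$, this proves $\mathrm{FDR}\le q$.

Let $p_1$ be the number of non-null features, and let $L_k$ be the realized Hamming loss of candidate $k$. Then
\[
p_1-R_k\le L_k\le p_1-R_k+2V_k\le p_1-(R_k-4F_k)+2X .
\]
Let $U\ge0$ be the value of $R_k-4F_k$ for the reported candidate, with $U=0$ if nothing is reported. The loss of the procedure is at most $p_1-U+2X$.

Fix any $k$. If it is eligible, then $p_1-U\le L_k+4F_k$. If not, then $p_1-U\le L_k+R_k\le L_k+(4F_k+\Gamma)/q$. A null feature is as likely to be refuted as confirmed, and a refuted non-null feature is a miss. Hence $\E F_k\le\Hamm_k$. Taking expectations gives
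\[
\Hamm\le(1+4/q)\Hamm_k+\Gamma/q+\epsilon\Gamma,
\]
which implies the stated bound. \qed

\subsection{Proof for Corollary~\ref{cor:adapt}}

Cover the rectangle by a grid of mesh $p^{-3}$. Take as candidates the rules of Theorem~\ref{thm:linear}(b) at the grid points, and fix $\epsilon$. Then $K=O(p^6)$ and $\Gamma=p^{o(1)}$.

The proof of Theorem~\ref{thm:linear}(b) is uniform over the rectangle. Minimizing pairs have bounded supports, so $\Ead_j$ is Lipschitz in $(\vartheta,r)$, uniformly in $j$ and $p$. Under its own prior, the candidate nearest to the true parameters therefore has Hamming error at most $\sum_jp^{-\Ead_j+o(1)}$.

The laws of the support under this prior and under the true prior differ by $O(p^{-2}\log p)$ in total variation. Given a common support, the coefficient vectors differ by $O(p^{-2}\sqrt{\log p})$ in $\ell_1$-norm. As the entries of $G$ are bounded by $1$, the same bound holds for the total variation distance between the laws of the data. The Hamming loss is at most $p$, so the two Hamming errors differ by $o(1)$. Apply Theorem~\ref{thm:select} with this candidate for each $\beta$, and average over the prior. \qed

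\end{document}
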